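# Limits of Target-Based Tuning in Gaussian Robust Satisficing Regression

Claude

*Autonomous unpublished manuscript*

Robust satisficing regression minimizes the norm of the coefficients while keeping the in-sample loss within a factor $\rho$ of its minimum. Sim, Zhao and Zhou (2021) observed that good values of $\rho$ lie in a narrow range and are easy to find from a list of candidates. We determine how far these observations can hold. Our setting is the square loss, the $\ell_d$-norm with $1\le d\le2$, and centered Gaussian data with arbitrary nonsingular covariance, as the dimension grows and the ratio of samples to features tends to $s>1$. The range of optimal targets is then $[1,s/(s-1)]$, and neither endpoint can be improved. We also compare the best of $k$ targets fixed in advance with the best target in hindsight. For Ridge regression, the minimax ratio of their out-of-sample root mean squared errors is exactly $(s/(s-1))^{1/(2k)}$, for every $k$. For LASSO it is $1+\Theta(k^{-1/2})$, and for $1<d<2$ it is $1+k^{-1/(3-d)+o(1)}$. In contrast, no finite list of penalties fixed in advance has a better worst-case ratio than ordinary least squares. The lower bounds use highly ill-conditioned covariances.

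*Key words*: regression, regularization, robust satisficing, hyper-parameter tuning, lower bounds

## 1. Introduction

The performance of a regularized learning model depends on its hyper-parameter, which is usually chosen by validating a short list of candidates. Validation cannot help if the list contains no good candidate. Hence two parametrizations of the same family of solutions can differ greatly in how easy they are to tune.

Robust satisficing (Long et al. 2023) parametrizes a model by an acceptable loss. Sim et al. (2021) develop this idea for supervised learning and set the target at $\rho$ times the smallest in-sample loss. For the square loss with unbounded support, their model is a relative of the discrepancy principle (Morozov 1966). With three samples per feature, they find that $\rho\in[1,1.5]$ works well on twelve datasets. They also report that targets are easier to cross-validate than penalties. Both findings are empirical. Li et al. (2024) subsequently prove generalization bounds for robust satisficing and give further numerical evidence of its low sensitivity to tuning.

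The theory of candidate lists has mostly concerned penalties. Giesen et al. (2012), Mairal and Yu (2012) and Ndiaye et al. (2019) build data-dependent grids that approximate the training objective over a prescribed range of penalties, and the last of these works also controls the validation error. The sizes of their grids depend on that range. Richards et al. (2021) bound the excess risk of uniform and logarithmic grids of Ridge penalties in terms of the range and the optimal penalty. Bellec and Yang (2019) study the separate cost of choosing among given candidates.

Our analysis starts from the exact asymptotics of Gaussian regression (Gordon 1988, Thrampoulidis et al. 2014, Dobriban and Wager 2018, Han 2022, Celentano et al. 2023).In this paper, we ask what a single list of $k$ targets can guarantee over all centered Gaussian populations, when the sample size is proportional to the dimension and exceeds it. We obtain the exact answer for Ridge regression and the exact order in $k$ for LASSO. For the bridge estimators between them (Frank and Friedman 1993), we obtain the exact exponent. In particular, coming within a factor $1+\epsilon$ of the best target takes $\epsilon^{-(3-d)+o(1)}$ candidates for the $\ell_d$-norm, $1\le d\le2$. The upper bounds do not depend on the condition number, the signal strength or a range of penalties. We are not aware of earlier minimax results for this problem.

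**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $(x)^+=\max\{x,0\}$ and $x^{\langle a\rangle}=\operatorname{sgn}(x)|x|^a$. The variable $\tilde g$ is standard normal. There are $N$ features and $S$ samples, with $N\to\infty$ and $S/N\to s\in(1,\infty)$. A term $o_P(1)$ vanishes in probability in this limit. We put
$$\bar\rho=\frac{s}{s-1},\qquad \nu=\bar\rho-1.$$

## 2. Robust satisficing regression and relative targets

An *instance* is a centered Gaussian distribution $\mathbb P^*$ of $(\tilde x,\tilde y)\in\mathbb R^{N+1}$ with nonsingular covariance. Let $\hat{\mathbb P}$ be the empirical distribution of $S$ independent samples, whose joint law is $\mathbb P^S$. We fit no intercept. Define
$$R(\beta)=\big(\mathbb E_{\mathbb P^*}[(\tilde x^\top\beta-\tilde y)^2]\big)^{1/2},\qquad \hat R(\beta)=\big(\mathbb E_{\hat{\mathbb P}}[(\tilde x^\top\beta-\tilde y)^2]\big)^{1/2},$$
and $Z_0=\min\hat R$. For $1\le d\le2$ and $\rho\ge1$, we consider
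$$\hat\beta(\rho)=\arg\min\{\|\beta\|_d:\hat R(\beta)\le\rho Z_0\}.\tag{1}$$
This is Problem (19) of Sim et al. (2021) for the square loss, since their objective $\|(\beta,-1)\|_d$ has the same minimizer. The target $\rho=1$ gives ordinary least squares (OLS). Let $\rho^*$ be the smallest target that minimizes $R(\hat\beta(\rho))$.

**Theorem 1.** *Let $1\le d\le2$.*

1. *For every $\epsilon>0$, we have $\sup_{\mathbb P^*}\mathbb P^S[\rho^*>\bar\rho+\epsilon]\to0$.*
2. *For every $\rho\in[1,\bar\rho)$, there is a sequence of instances with $\rho^*=\rho+o_P(1)$.*

For $s=3$ the range is $[1,1.5]$, the interval reported by Sim et al. (2021). Their samples are small and not Gaussian, so the agreement is only suggestive.

**Definition 1 (worst-case ratio).** For a finite set $\mathcal G\subset[1,\infty)$, let $\Gamma_d(\mathcal G)$ be the infimum of all $t$ such that
$$\sup_{\mathbb P^*}\mathbb P^S\Big[\min_{\rho\in\mathcal G}R(\hat\beta(\rho))>t\,R(\hat\beta(\rho^*))\Big]\to0.$$
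The minimax ratio for $k$ candidates is $\Gamma_d(k)=\inf_{|\mathcal G|\le k}\Gamma_d(\mathcal G)$.

A lower bound on $\Gamma_d$ applies to every method of choosing among the candidates, including cross-validation. An upper bound is achieved by using an independent validation sample whose size tends to infinity.

### Relation to regularization

The loss of OLS is asymptotically $\sqrt{\bar\rho}$ times the noise level, so $\Gamma_d(\{1\})\le\sqrt{\bar\rho}$. Fixed lists of penalties cannot improve this guarantee, even with standardized variables.

**Proposition 1.** *Let $1\le d\le 2$. Consider minimizing $\hat R$ or $\hat R^2$ plus a penalty $\lambda\|(\beta,-1)\|_d$ or $\lambda\|\beta\|_d^d$. For any deterministic finite sets $\mathcal L_N\subset[0,\infty)$, there are instances, with all variables of unit variance, on which every solution with $\lambda\in\mathcal L_N$ has out-of-sample loss at least $(\sqrt{\bar\rho}-o_P(1))R(\hat\beta(\rho^*))$.*

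## 3. Ridge regression

For the $\ell_2$-norm, a geometric list of targets is exactly optimal.

**Theorem 2.** *For every $k\ge1$,*
$$\Gamma_2(k)=\bar\rho^{\,1/(2k)},$$
*and this value is attained by $\mathcal G=\{\bar\rho^{\,j/k}:0\le j<k\}$. Moreover, $\Gamma_d(k)\ge\bar\rho^{\,1/(2k)}$ for all $1\le d\le2$.*

For example, when $s=3$, exactly 21 targets are needed to guarantee a loss within 1% of the best. The case $k=1$ shows that no single prescribed target has a better worst-case ratio than OLS.

The upper bound rests on a three-point inequality. If the asymptotic out-of-sample losses at $\rho_1\le\rho_2\le\rho_3$ are $f_1,f_2,f_3$, then $\min\{f_1,f_3\}\le f_2\sqrt{\rho_3/\rho_1}$.

## 4. From Ridge regression to LASSO

For $d<2$, the out-of-sample loss can have deeper valleys between neighboring targets.

**Theorem 3.** *Let $1\le d<2$. The list $\mathcal G=\{1+j\nu/k:1\le j\le k\}$ satisfies*
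$$\Gamma_d(\mathcal G)\le1+Ck^{-1/(3-d)},$$
*where $C$ depends only on $s$ and $d$.*

No list achieves a better exponent.

**Theorem 4.** *The following bounds hold for all $k\ge1$.*

1. *$\Gamma_1(k)\ge1+ck^{-1/2}$, where $c>0$ depends only on $s$.*
2. *If $1<d<2$ and $\epsilon>0$, then $\Gamma_d(k)\ge1+ck^{-1/(3-d)-\epsilon}$, where $c>0$ depends only on $s$, $d$ and $\epsilon$.*

To hide the optimum between two candidates, we make the model shrink many noise coordinates and then release them, while the in-sample loss barely changes. Kaufman and Rosset (2014) show that more regularization can increase the degrees of freedom. Here we need this reversal to occur at the largest possible rate.

For LASSO, a piecewise linear construction suffices. For $1<d<2$ the regularizer is differentiable, and the main step is to imitate the constraint $u=|w|$ to accuracy $\epsilon$ with only $\epsilon^{-o(1)}$ features (Lemma 5).

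## 5. Conclusion

In the Gaussian proportional regime, relative targets admit uniform tuning guarantees that fixed lists of penalties do not. The number of targets required depends on the norm, through the exponent $3-d$.

Our lower bounds concern lists fixed in advance. They do not restrict adaptive searches, or methods that estimate the loss along the whole path (*e.g.*, Bellec 2023). We leave open the subpolynomial factor for $1<d<2$, the exponent for $d>2$, and the rates under a bounded condition number.

## References

Bellec, P. C. 2023. Out-of-sample error estimation for M-estimators with convex penalty. *Information and Inference* **12**(4).

Bellec, P. C., D. Yang. 2019. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

Celentano, M., A. Montanari, Y. Wei. 2023. The Lasso with general Gaussian designs with applications to hypothesis testing. *Annals of Statistics* **51**(5).

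Diening, L., F. Ettwein. 2008. Fractional estimates for non-differentiable elliptic systems with general growth. *Forum Mathematicum* **20**(3).

Dobriban, E., S. Wager. 2018. High-dimensional asymptotics of prediction: Ridge regression and classification. *Annals of Statistics* **46**(1).

Frank, I. E., J. H. Friedman. 1993. A statistical view of some chemometrics regression tools. *Technometrics* **35**(2).

Giesen, J., J. Mueller, S. Laue, S. Swiercy. 2012. Approximating concavely parameterized optimization problems. *Advances in Neural Information Processing Systems* **25**.

Gordon, Y. 1988. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*. Springer.

Han, Q. 2022. Noisy linear inverse problems under convex constraints: Exact risk asymptotics in high dimensions. arXiv:2201.08435.

Kaufman, S., S. Rosset. 2014. When does more regularization imply fewer degrees of freedom? Sufficient conditions and counterexamples. *Biometrika* **101**(4).

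Li, Z., Y. Xu, R. Zhan. 2024. Statistical properties of robust satisficing. arXiv:2405.20451.

Long, D. Z., M. Sim, M. Zhou. 2023. Robust satisficing. *Operations Research* **71**(1).

Mairal, J., B. Yu. 2012. Complexity analysis of the Lasso regularization path. arXiv:1205.0079.

Morozov, V. A. 1966. On the solution of functional equations by the method of regularization. *Soviet Mathematics Doklady* **7**.

Ndiaye, E., T. Le, O. Fercoq, J. Salmon, I. Takeuchi. 2019. Safe grid search with optimal complexity. *International Conference on Machine Learning*.

Richards, D., E. Dobriban, P. Rebeschini. 2021. Comparing classes of estimators: When does gradient descent beat ridge regression in linear models? arXiv:2108.11872.

Sim, M., L. Zhao, M. Zhou. 2021. Tractable robust supervised learning models. Manuscript.

Thrampoulidis, C., S. Oymak, B. Hassibi. 2014. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.

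## A. Proof of Results

The positive constants $c,C$ may change from line to line. They never depend on $N$ or on the instance.

### A Gaussian auxiliary model

Write $\tilde y=\tilde x^\top\beta^*+\sigma\tilde\varepsilon$, where $\tilde\varepsilon$ is standard normal and independent of $\tilde x$. Choose $A$ with $A^\top\operatorname{Cov}(\tilde x)A=\sigma^2I$, and substitute $\beta=\beta^*+A\theta$. Every invertible $A$ and every $\beta^*$ arise from some instance. Define
$$h(\theta)=\tfrac1d\|\beta^*+A\theta\|_d^d,\qquad \varphi(\theta)=\sqrt{(1+\|\theta\|^2)/\bar\rho},\qquad \hat F(\theta)=\sqrt{\bar\rho/S}\,\|G(\theta,-1)\|,$$
where $G$ is the $S\times(N+1)$ standard Gaussian matrix of whitened samples. Then $R=\sigma\sqrt{\bar\rho}\,\varphi$ and $\hat R=\sigma\hat F/\sqrt{\bar\rho}$. Also $\min\hat F=1+o_P(1)$. We work on the event, of probability tending to one, that the singular values of $G/\sqrt S$ lie in $[c,C]$.

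Let $\omega$ be uniform on the sphere of radius $\sqrt\nu$ in $\mathbb R^N$, and put
$$F(\theta)=\bar\rho\,\varphi(\theta)-\omega^\top\theta,\qquad\text{so that}\qquad \nabla F(\theta)=\theta/\varphi(\theta)-\omega.$$
We have $\min F=F(\omega)=1$ and $F\ge c\varphi$. The function $F$ is strongly convex on bounded sets, uniformly in $N$.

Let $\hat\theta(\rho)$ minimize $h$ over $\{\hat F\le\rho\min\hat F\}$, and let $\theta(\rho)$ minimize $h$ over $\{F\le\rho\}$. These solutions are unique, because the feasible sets are strictly convex and $h$ has a unique global minimizer $\theta_\infty$. A minimizer of $\hat F+\lambda h$ or $F+\lambda h$ lies on the corresponding path, at the target that it attains.

**Lemma 1.** *Fix $B>1$. For $\rho,\rho'\in[1,B]$, we have $\|\theta(\rho)\|\le C$ and $\|\theta(\rho)-\theta(\rho')\|^2\le C|\rho-\rho'|$. The same holds for $\hat\theta$.*

*Proof.* Boundedness follows from $F\ge c\varphi$. Let $\rho<\rho'$. If the constraint is slack at $\rho$, both solutions equal $\theta_\infty$. Otherwise, $\theta(\rho)$ minimizes $F^2$ over $\{h\le h(\theta(\rho))\}$, and this set contains $\theta(\rho')$. Strong convexity gives $c\|\theta(\rho')-\theta(\rho)\|^2\le\rho'^2-\rho^2$. The argument for $\hat F$ is the same. □

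We also need a deterministic curve. For square-integrable functions $\theta$ of $\omega$, set
$$\bar F(\theta)=\sqrt{\bar\rho(1+\mathbb E\|\theta\|^2)}-\mathbb E[\omega^\top\theta].$$
Let $\theta_\lambda$ minimize $\bar F+\lambda\mathbb Eh$. Put $\rho_\lambda=\bar F(\theta_\lambda)$ and $f_\lambda^2=(1+\mathbb E\|\theta_\lambda\|^2)/\bar\rho$. The optimality condition is
$$\omega-\theta_\lambda/f_\lambda\in\lambda\,\partial h(\theta_\lambda).\tag{2}$$
Since $\bar F$ is coercive and strongly convex on bounded sets, $\rho_\lambda$ is continuous and nondecreasing on $[0,\infty]$. Define $\bar f(\rho)=f_\lambda$, where $\rho_\lambda=\min\{\rho,\rho_\infty\}$. Then $\bar f(1)=1$, and the proof of Lemma 1 applies to this path in $L^2$.

The next lemma is a uniform version of a standard consequence of the convex Gaussian min-max theorem (*cf.* Han 2022).

**Lemma 2.** *Fix $B>1$. Uniformly over instances,*
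$$\sup_{1\le\rho\le B}\big(|\varphi(\hat\theta(\rho))-\bar f(\rho)|+|\varphi(\theta(\rho))-\bar f(\rho)|\big)=o_P(1).$$

*Proof.* We use the following case of Theorem II.1 of Thrampoulidis et al. (2014). Let $\mathcal V$ be compact, $\psi$ continuous, and $g\in\mathbb R^S$, $g'\in\mathbb R^{N+1}$ independent standard Gaussian vectors. Set
$$\Phi=\min_{v\in\mathcal V}\{\|Gv\|+\psi(v)\},\qquad \Phi'=\min_{v\in\mathcal V}\{(\|g\|\|v\|-g'^\top v)^++\psi(v)\}.$$
Then $\mathbb P[\Phi<t]\le2\mathbb P[\Phi'\le t]$. If $\mathcal V$ and $\psi$ are convex, then also $\mathbb P[|\Phi-m|>t]\le2\mathbb P[|\Phi'-m|\ge t]$ for all $m$ and $t>0$. For bounded $v=(\theta,-1)$, the first term in $\Phi'$, multiplied by $\sqrt{\bar\rho/S}$, is uniformly $F(\theta)+o_P(1)$.

Fix $\lambda<\infty$ with $\rho_\lambda\le B$. By (2), $\theta_\lambda$ is a proximal map evaluated at $f_\lambda\omega$, so it is bounded and $C$-Lipschitz in $\omega$. Concentration on the sphere gives $\varphi(\theta_\lambda)=f_\lambda+o_P(1)$ and $F(\theta_\lambda)=\rho_\lambda+o_P(1)$. Thus $F+\lambda h$ has a subgradient of norm $o_P(1)$ at $\theta_\lambda$. On a ball $\mathcal B$ of large fixed radius,
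$$(F+\lambda h)(\theta)\ge(F+\lambda h)(\theta_\lambda)+c\|\theta-\theta_\lambda\|^2-o_P(1).$$
The minimum over $\mathcal B$ is Lipschitz in $\omega$, so it equals $m+o_P(1)$ for a deterministic $m$.

Let $\mathcal B_\epsilon$ consist of the points of $\mathcal B$ with $|\varphi-f_\lambda|\ge\epsilon$ or $|\lambda h-(m-\rho_\lambda)|\ge\epsilon$. The last display bounds the minimum over $\mathcal B_\epsilon$ below by $m+c\epsilon^2-o_P(1)$. The comparison theorem transfers both estimates to $\hat F+\lambda h$.

Hence, for each objective, the minimizer over $\mathcal B$ avoids $\mathcal B_\epsilon$ with probability tending to one. It is then interior, and therefore global. It is a path point with target $\rho_\lambda+o_P(1)$ and $\varphi=f_\lambda+o_P(1)$.

If $\rho_\infty\le B$, the same conclusion holds at the deterministic point $\theta_\infty$, after which the paths are constant. Lemma 1 and a finite net of targets complete the proof. □

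The next construction uses widely separated feature scales, a device also found in Mairal and Yu (2012).

**Lemma 3.** *Let $\psi$ be 1-Lipschitz on $[0,\ln B]$, with $\psi(0)=0$ and $\psi(x)\ge x-\ln\bar\rho$. For each $d\in[1,2]$, there are instances on which $\varphi(\hat\theta(\rho))=\exp\psi(\ln\rho)+o_P(1)$, uniformly on $[1,B]$.*

*Proof.* Put $f(\rho)=\exp\psi(\ln\rho)$. Both $\rho f$ and $\rho/f$ are nondecreasing and start at one, and $\rho/f\le\bar\rho$. Given a finite mesh of targets $\rho_i$, choose increasing integers $n_i\le N$ and a vector $b$ with
$$1+\nu n_i/N\to\rho_i/f(\rho_i),\qquad 1+\sum_{j\le n_i}b_j^2=\rho_if(\rho_i).$$
The minimizer $\theta^i$ of $F$ over $\{\theta_j=b_j,\ j\le n_i\}$ satisfies $\theta^i_j=\varphi(\theta^i)\omega_j$ for $j>n_i$. Substitution gives $\varphi(\theta^i)=f(\rho_i)+o_P(1)$ and $F(\theta^i)=\rho_i+o_P(1)$.

Take $h=\sum_j\epsilon^{2j}|\theta_j-b_j|^d$. For fixed $N$, the minimizer $\theta$ of $F+\epsilon^{-2n_i-1}h$ obeys
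$$F(\theta)+\epsilon^{-1}\sum_{j\le n_i}|\theta_j-b_j|^d\le F(\theta^i)+O(\epsilon),$$
so it tends to $\theta^i$ as $\epsilon\to0$. Choose $\epsilon$ small for each $N$, refine the mesh slowly, and apply Lemmas 1 and 2. □

### Proofs for Sections 2 and 3

*Proof of Theorem 1.* Let $\theta^0$ minimize $h$ over $\{\varphi\le1+\epsilon\}$. This point is deterministic, so $\hat F(\theta^0)\le\bar\rho(1+\epsilon)+o_P(1)$. With probability tending to one, $\varphi(\hat\theta(\rho^*))\le\varphi(\hat\theta(1))\le1+\epsilon$, and hence $h(\theta^0)\le h(\hat\theta(\rho^*))$. A path point minimizes $\hat F$ over its own sublevel set of $h$, and the constraint is active at the smallest optimal target. Therefore $\rho^*\min\hat F\le\hat F(\theta^0)$, which proves part 1.

For part 2, apply Lemma 3 with $B=\bar\rho+1$. If $\rho=1$, take $\psi(x)=x$. Otherwise take $\psi(x)=(x-\ln\bar\rho)^+-(\eta-|x-\ln\rho|)^+$ for a small $\eta>0$. In both cases $\ln\rho$ is the unique minimizer of $\psi$, and part 1 excludes targets above $B$. □

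*Proof of Proposition 1.* Let $\tilde g_1,\dots,\tilde g_N,\tilde\varepsilon$ be independent standard normal variables, and put $\sigma=\bar\rho^{-1/2}$. Define
$$\tilde x_1=\tilde g_1,\qquad \tilde x_2=\sqrt{1-\epsilon^2}\,\tilde g_1+\epsilon\tilde g_2,\qquad \tilde x_j=\sqrt{1-\epsilon^4}\,\tilde g_1+\epsilon^2\tilde g_j\quad(j\ge3),$$
and $\tilde y=\sqrt{1-\sigma^2}\,\tilde g_2+\sigma\tilde\varepsilon$. Fix $N$ and let $\epsilon\to0$.

For each listed $\lambda>0$, comparison with $\beta=0$ keeps the solution bounded. Its predictor approaches a multiple of $\tilde g_1$, so its loss is at least one in the limit. For $\lambda=0$ the loss is $1+o_P(1)$.

The least squares solution over $\|\beta\|_d\le\epsilon^{-3/2}$ lies on the path (1). Its predictor tends to the least squares fit on $(\tilde g_1,\tilde g_2)$, whose loss is $\sigma+o_P(1)$. It remains to choose $\epsilon$ small for each $N$. □

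*Proof of Theorem 2.* **Lower bound.** Put $L=\ln\bar\rho$ and $x_1=\ln\min\mathcal G$. Some open interval $\mathcal I\subseteq(x_1,x_1+L)$ of length $L/k$ contains no logarithm of a candidate. Apply Lemma 3, with $B$ large, to
$$\psi(x)=\max\{\min\{x,x_1\},\,x-L\}-\operatorname{dist}(x,\mathbb R\setminus\mathcal I).$$
Every candidate has $\psi\ge x_1$, while the midpoint of $\mathcal I$ has $\psi=x_1-L/(2k)$.

**Upper bound.** After a rotation, $h=\frac12\sum_j\kappa_j(\theta_j-b_j)^2$ with $\kappa_j>0$. Parametrize (2) by $\ell=\lambda f_\lambda$, and put $v_j=1/(1+\ell\kappa_j)$. Then $\theta_j=v_jf\omega_j+(1-v_j)b_j$, so $f^2=Q/M$ and $\rho=fm$, where
$$Q=1+\sum_j(1-v_j)^2b_j^2,\qquad M=\bar\rho-\frac\nu N\sum_jv_j^2,\qquad m=\bar\rho-\frac\nu N\sum_jv_j.$$
These three functions of $\ell$ are nondecreasing, and $1\le m\le M\le\bar\rho$. Since $M'\le2m'$, the function $\rho^2=Qm^2/M$ is nondecreasing too.

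For $\ell_1\le\ell_2\le\ell_3$, let subscripts denote values at these points. We claim that
$$\min\{f_1,f_3\}^2\le f_2^2\,\rho_3/\rho_1.\tag{3}$$
By continuity we may take $\ell_3<\infty$, and we may assume $f_2<\min\{f_1,f_3\}$. By moving one endpoint inward, we may also assume $f_1=f_3=f$. Then $\rho_3/\rho_1=m_3/m_1$.

Put $t=(\ell_2-\ell_1)/(\ell_3-\ell_1)$ and $\bar M=(1-t^2)M_1+t^2M_3\ge m_1$. Each $(1-v_j)^2$ is concave and increasing in $\ell^2$, and $(\ell_2^2-\ell_1^2)/(\ell_3^2-\ell_1^2)\ge t^2$. Hence
$$Q_2\ge(1-t^2)Q_1+t^2Q_3=f^2\bar M.\tag{4}$$

Next, for $x\ge0$,
$$\frac1{1+x}\le\frac1{(1+tx)^2}+\frac{t^2x(2+x)}{(1+x)^2}.\tag{5}$$
If $(1+tx)^2\le1+x$, the first term on the right suffices. Otherwise, the right side is at least $(1+t^2x)/(1+tx)^2$, and $(1+tx)^2\le(1+x)(1+t^2x)$ by the Cauchy–Schwarz inequality.

For a given $j$, the three values of $v_j$ are $v$, $v/(1+tx)$ and $v/(1+x)$, for some $v\le1$ and $x\ge0$. By (5),
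$$v^2\Big[1-t^2+\frac{t^2}{(1+x)^2}-\frac1{(1+tx)^2}\Big]\le v\Big[1-\frac1{1+x}\Big].$$
Summing over $j$ gives $M_2-\bar M\le m_3-m_1$. Together with (4), this yields $f^2/f_2^2\le M_2/\bar M\le m_3/m_1$, which proves (3).

Inequality (3) handles targets between consecutive candidates. For a point $\ell_2$ beyond the last candidate $\rho_1=\bar\rho^{\,1-1/k}$, we have
$$\bar\rho f_2^2\ge Q_2\ge Q_1\ge f_1^2m_1=f_1\rho_1.$$
Thus $\min\{1,f_1\}^2\le f_1\le\bar\rho^{1/k}f_2^2$, and the first candidate has $\bar f(1)=1$. Theorem 1 and Lemma 2 finish the proof. □

### Upper bound for $d<2$

*Proof of Theorem 3.* By Theorem 1 and Lemmas 1 and 2, it suffices to prove the one-sided estimate
$$\bar f(\rho_2)-\bar f(\rho_1)\le C(\rho_2-\rho_1)^{1/(3-d)},\qquad 1\le\rho_1\le\rho_2\le\bar\rho.\tag{6}$$
For $d=1$ this is Lemma 1. Let $1<d<2$.

We use two Young-type inequalities, familiar from the analysis of the $p$-Laplacian (*e.g.*, Diening and Ettwein 2008). Write $J(a)=a^{\langle d-1\rangle}$ and $E(a,b)=(a-b)(J(a)-J(b))$. For $0<\epsilon\le1$,
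$$\begin{aligned}|a-b|\,|J(a)-J(z)|&\le\epsilon E(a,b)+C\epsilon^{-1/(d-1)}E(a,z),\\ |J(a)-J(b)|\,|a-z|&\le\epsilon E(a,b)+C\epsilon^{-1}E(a,z).\end{aligned}\tag{7}$$
To see this, note that $|J(a)-J(b)|$ is comparable to $\psi(|a-b|)$, where $\psi(x)=x(|a|+x)^{d-2}$. Here $\psi(x)/x^{d-1}$ is nondecreasing and $\psi(x)/x$ is nonincreasing.

- In the first line, either $|J(a)-J(z)|\le\epsilon|J(a)-J(b)|$ or $|a-b|\le C\epsilon^{-1/(d-1)}|a-z|$.
- In the second line, either $|a-z|\le\epsilon|a-b|$ or $|J(a)-J(b)|\le C\epsilon^{-1}|J(a)-J(z)|$.

Taking $\epsilon=1$ also gives $E(b,z)\le C(E(a,b)+E(a,z))$. We apply these inequalities coordinatewise to $\beta^*+A\theta$.

By continuity, consider solutions $\theta_1,\theta_2$ of (2) with $0<\lambda_1<\lambda_2<\infty$ and $f_2\ge f_1$. Put
$$\delta=\rho_2-\rho_1,\qquad \eta=1-\lambda_1/\lambda_2,\qquad r_i=\lambda_i\nabla h(\theta_i)=\omega-\theta_i/f_i.$$
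Then $r_i=-\nabla\bar F(\theta_i)$, and
$$r_2-r_1=\eta r_2+\lambda_1(\nabla h(\theta_2)-\nabla h(\theta_1)).\tag{8}$$
The gradient of $\bar F$ is Lipschitz, so Lemma 1 gives $-\mathbb E[r_2^\top(\theta_2-\theta_1)]\le C\delta$. Pairing (8) with $\theta_2-\theta_1$ and using strong convexity, we obtain
$$c\,\mathbb E\|\theta_2-\theta_1\|^2+\mathcal E\le C\eta\delta,\qquad \mathcal E:=\lambda_1\mathbb E[(\nabla h(\theta_2)-\nabla h(\theta_1))^\top(\theta_2-\theta_1)]\ge0.\tag{9}$$

Let primes denote evaluation at an independent copy of $\omega$, and put $\mathcal M_i=\mathbb E[(r_i-r_i')^\top(\theta_i-\theta_i')]\ge0$. The triangle-type inequality for $E$ gives $\mathcal M_1\le C(\mathcal M_2+\mathcal E)$.

We have $\rho_i/f_i=1+\mathbb E[\omega^\top r_i]$ and $\omega=\theta_2/f_2+r_1+(r_2-r_1)$. Dropping the variance of $r_2-r_1$,
$$\frac{\rho_2}{f_2}-\frac{\rho_1}{f_1}=\mathbb E[(\omega-\omega')^\top(r_2-r_1)]\ge\frac{\mathbb E[(\theta_2-\theta_2')^\top(r_2-r_1)]}{f_2}+\mathbb E[(r_1-r_1')^\top(r_2-r_1)].$$
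By (8) and the first line of (7), the first expectation on the right is at least
$$\eta\mathcal M_2/2-\epsilon\mathcal M_2-C\epsilon^{-1/(d-1)}\mathcal E.$$
For the second, write $r_2-r_1=(\theta_1-\theta_2)/f_2+(1/f_1-1/f_2)\theta_1$. The last summand contributes a nonnegative multiple of $\mathcal M_1$. By the second line of (7), this expectation is at least $-(\epsilon\mathcal M_1+C\epsilon^{-1}\mathcal E)/f_2$.

Choose $\epsilon=c\eta$ so that the terms in $\mathcal M_2$ have a nonnegative sum. Using (9), we get
$$f_2-f_1\le C\eta^{-(2-d)/(d-1)}\delta.$$
Inequality (9) also gives $f_2-f_1\le C\sqrt{\eta\delta}$. Use the former bound when $\eta\ge\delta^{(d-1)/(3-d)}$ and the latter otherwise. This proves (6). □

### Building instances from convex functions

A finite convex function has *size at most $K$* if it is a pointwise limit of functions
$$x\mapsto\min_u\|A_1x+A_2u+b\|_d^d+\text{constant},\qquad b\in\mathbb R^K.\tag{10}$$
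Sizes add under sums. They do not increase under positive scaling, affine substitution or pointwise limits. They also do not increase when we minimize over variables in which the function is coercive, because convergence of convex functions is locally uniform. Expanding $|M\pm x|^d$ as $M\to\infty$ shows that linear functions have size at most one. For $d>1$, it also shows that $x^2$ has size at most two.

Fix $\rho_0\in[1+\nu/5,1+3\nu/5]$, and choose $\mathcal J\subset\{2,\dots,N\}$ with $\nu|\mathcal J|/N\to\rho_0-1$. Put
$$\mathcal K=\{\theta:\theta_1=\sqrt{\rho_0-1},\ \theta_{\mathcal J}=0\}.$$
As in Lemma 3, $\min_{\mathcal K}F=\rho_0+o_P(1)$. For a function $h_0$ of the remaining coordinates, consider
$$\min\{h_0(\theta):\theta\in\mathcal K,\ F(\theta)\le\rho\}.\tag{11}$$

**Lemma 4.** *Let $\mathcal G$ be a finite set of targets that does not contain $\rho_0$. Suppose that $h_0$ has size at most $N/10$, and that no minimizer of $h_0$ on $\mathcal K$ has $F\le\max\mathcal G$. Then there are instances such that, for each $\rho\in\mathcal G$:*

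1. *if $\rho<\rho_0$, then $\varphi(\theta(\rho))\ge1-o_P(1)$;*
2. *if $\rho>\rho_0$, then $\theta(\rho)$ is within $o_P(1)$ of the unique solution of (11).*

*Proof.* Fix $N$ and $\omega$. First let $h_0$ have the form (10), with zero constant and $A_2$ injective. By adding terms $|u_j|^d$, we can assume $u\in\mathbb R^{\mathcal J}$. Writing $x$ for the remaining coordinates, set
$$h^\epsilon(\theta)=\epsilon^{-3}\big|\theta_1-\sqrt{\rho_0-1}\big|^d+\|A_1x+A_2\theta_{\mathcal J}/\epsilon+b\|_d^d.$$
Let $\theta^\epsilon$ minimize $h^\epsilon$ over $\{F\le\rho\}$, and let $\theta$ be a limit point as $\epsilon\to0$.

Suppose $\rho>\min_{\mathcal K}F$. At any strictly feasible point of (11), setting $\theta_{\mathcal J}=\epsilon u$ for an optimal $u$ preserves feasibility for small $\epsilon$ and gives $h^\epsilon=h_0$. Since $h^\epsilon\ge h_0$, it follows that $\theta\in\mathcal K$ and that $\theta$ solves (11).

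Suppose $1<\rho<\min_{\mathcal K}F$; the case $\rho=1$ is immediate. Then $h^\epsilon(\theta^\epsilon)\to\infty$. The point $\theta^\epsilon$ minimizes $F+\lambda h^\epsilon$ for some $\lambda$, and comparison with a point of $\mathcal K$ gives $\lambda h^\epsilon(\theta^\epsilon)=O(1)$. The subgradients of $h^\epsilon$ in $x$ are $O((h^\epsilon)^{1-1/d})$, so $\nabla_xF(\theta)=0$.

- If $\theta_1=\sqrt{\rho_0-1}$, this gives $\varphi(\theta)^2\ge\rho_0/(1+\omega_1^2+\|\omega_{\mathcal J}\|^2)$.
- Otherwise $\lambda=O(\epsilon^3)$, while the subgradients in $\theta_{\mathcal J}$ are $O(\epsilon^{-d})$. Hence $\nabla_{\mathcal J}F(\theta)=0$ as well, and $\varphi(\theta)^2\ge1/(1+\omega_1^2)$.

Both bounds are $1-o_P(1)$.

Finally, $h^\epsilon$ is a sum of at most $N$ terms, each the $d$th power of the absolute value of an affine function. It is therefore a limit of regularizers $h$ with invertible $A$. Under this limit, and under the limit defining a general $h_0$, limit points of solutions are solutions. Problem (11) has a unique solution, since its feasible set is strictly convex and contains no minimizer of $h_0$. For each $N$, we choose the three approximations successively so that the error is at most $1/N$ with probability at least $1-1/N$. □

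In both constructions below, $h_0$ depends on $n\sim\alpha N/\nu$ coordinates written as $\sqrt{\alpha/n}\,w_j$, and on finitely many coordinates written as $\sqrt\alpha\,a_i$. We write the coordinates of $\omega$ that correspond to $w_j$ as $\sqrt{\alpha/n}\,g_j$. An overline denotes an average over $j\le n$. The empirical distribution of the $g_j$ converges in probability to the standard normal law, together with all moments.

All parameters are fixed before $N\to\infty$, and **we omit terms that are $o_P(1)$ from now on**.

Let $f$ be the value of $\varphi$ at a solution of (11). By the optimality conditions, the unpenalized coordinates equal $f\omega_j$. Moreover, for some $\lambda>0$, the pair $(w,a)$ minimizes
$$\tfrac12\overline{(w-fg)^2}+\tfrac12\|a\|^2+\lambda h_0(w,a).\tag{12}$$
Put $D=f^2-\overline{w^2}$ and $V=\overline{(fg-w)^2}$. Substituting into the definitions of $\varphi$ and $F$ gives
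$$\rho_0(f^2-1)=\alpha(\|a\|^2-D),\qquad \rho-\rho_0=\frac{\rho_0(f-1)^2+\alpha(\|a\|^2+V)}{2f}.\tag{13}$$

Any $k$ candidates miss an open interval $\mathcal I\subset[1+\nu/4,1+\nu/2]$ of length $\nu/(4k+4)$. By Theorem 2, it suffices to prove Theorem 4 for large $k$.

*Proof of Theorem 4, part 1.* Take $\alpha=\nu/50$, a scalar $a$, a small $\mu>0$, and
$$h_0(w,a)=\big(\overline{|w|}-a-\mathbb E|\tilde g|+\mu\big)^+-a.$$
The first term is the minimum over $u\in\mathbb R^n$ of
$$\overline{(w-u)^+}+\overline{(-w-u)^+}+(\bar u-a-\mathbb E|\tilde g|+\mu)^+.$$
Thus $h_0$ has size at most $4n+3$. It has no minimizer.

In (12), $w_j$ is $fg_j$ soft-thresholded at some $\tau\in[0,\lambda]$, and $a=\lambda+\tau$. We have $\tau=0$ if the bracket in $h_0$ is negative, and $\tau=\lambda$ if it is positive.

If $f<1$, then $D>0$ by (13), so $\tau>0$. The bracket is then nonnegative, which gives $\tau\le a\le\mu$. Hence $D\le C\mu$ and $V\le\mu^2$, and (13) yields $\rho\le\rho_0+C\mu^2$.

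Now consider $\rho_*=\rho_0+c_0^2\mu^2$ for a small constant $c_0$. By (13), $|f-1|$, $a$ and $\tau$ are at most $Cc_0\mu$. The bracket is therefore positive, and $a=2\tau$. Since $D$ is comparable to $\tau$ and $V\le\tau^2$, (13) shows that $1-f$ is comparable to $\tau$ and that $c_0^2\mu^2\le C\tau^2$. Thus $f\le1-c\mu$.

Choose $\mu=c/\sqrt k$ and $[\rho_0,\rho_0+C\mu^2]\subset\mathcal I$. Apply Lemmas 4 and 2 to $\mathcal G\cup\{\rho_*\}$. □

### Lower bound for $1<d<2$

We write $O^*(z)$ for a function of $w$ bounded in absolute value by $Cz(1+|w|)^C$.

**Lemma 5.** *Fix $1<d<2$, $1<q<1/(d-1)$ and $\eta>0$. For every small $\epsilon>0$, there is a differentiable convex function $H(w,u)$ of size $O(\epsilon^{-\eta})$, even in $w$, such that $u\mapsto H(w,u)+yu$ has a unique minimizer $U_y(w)$ for every $y$. Denoting the minimum value by $H_y(w)$, the following hold with constants independent of $\epsilon$.*

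1. *For all $y$, we have $y(U_y(w)-|w|)\le O^*(\epsilon)$.*
2. *For $y$ in any fixed bounded set,*
$$U_y(w)-|w|=O^*(|y|^q+\epsilon),\qquad H_y'(w)=O^*(1),\qquad H_y(w)-H_0(w)-y|w|=O^*((|y|+\epsilon)^2).$$
3. *$\mathbb E[(\tilde g^2-1)H_0(\tilde g)]=1$.*

*Proof.* Put $\gamma_0=1+1/q\in(d,2)$, and fix an integer $m\ge\max\{2,2/\eta\}$. We combine Richardson extrapolation with the trapezoidal rule on a logarithmic scale.

The function $\Theta(x)=\min_t\{|t|^d/d+(x-t)^2/2\}$ has size at most three. Its derivative $\vartheta$ is the inverse of $z\mapsto z+z^{\langle1/(d-1)\rangle}$. It is odd, Lipschitz, strictly increasing, and analytic away from zero. By the implicit function theorem,
$$\vartheta(x)=x\,G_0\big(|x|^{(2-d)/(d-1)}\big)\ \text{ near }0,\qquad \vartheta(x)=x^{\langle d-1\rangle}G_\infty\big(|x|^{d-2}\big)\ \text{ near }\pm\infty,$$
where $G_0$ and $G_\infty$ are analytic at zero.

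Replacing $\vartheta(x)$ by $\vartheta(2x)-2^p\vartheta(x)$ deletes a term of order $p$ from these expansions. Delete the finitely many terms of order at most $m$ at zero, and those of nonnegative order at infinity. We obtain a finite sum
$$\chi(x)=\sum_ic_i\vartheta(2^ix)$$
that is odd, belongs to $C^m(\mathbb R)$, and vanishes at infinity.

The function $\chi$ is not identically zero. Otherwise the expansion of $\vartheta$ at zero would terminate, and $\vartheta$ would be a finite sum of powers of order at least one. This contradicts its sublinear growth. After changing the sign of $\chi$ if necessary, its maximum is attained at $-w_0$ for some $w_0>0$.

For $0<\tau<1/4$, let $\Omega(w,u)$ be the convex function
$$\frac1\tau\sum_i|c_i|2^{-i}\,\Theta\big(2^i[w-w_0+\tau\operatorname{sgn}(c_i)(u-w)]\big)$$
minus its tangent plane at the origin. Put $\pi(w)=\partial_u\Omega(w,|w|)$. For $w\ge0$, we have $\pi(w)=\chi(w-w_0)-\chi(-w_0)$. For $w\le0$, none of the arguments of $\Theta$ vanishes. Hence $\pi$ is $C^m$ on each half-line, and
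$$|(w\partial_w)^j\pi(w)|\le C\min\{|w|,|w|^{d-1}\},\qquad0\le j\le m.$$
As $\tau\to0$, dominated convergence gives
$$\int_{\mathbb R}\pi(w)|w|^{-\gamma_0}dw\to\int_{\mathbb R}[\chi(w-w_0)-\chi(-w_0)]\,|w|^{-\gamma_0}dw<0.$$
Fix $\tau$ so that the left side is negative. We can then choose $\kappa>0$ such that the functions
$$\Xi(w,u)=\Omega(w,u)+\Omega(-w,u)+\kappa\,[\Theta(u-w)+\Theta(u+w)],\qquad \Pi(w)=\partial_u\Xi(w,w),$$
satisfy $\int_0^\infty\Pi(w)w^{-\gamma_0}dw=0$. Indeed, $\Pi(w)=\pi(w)+\pi(-w)+\kappa\vartheta(2w)$ for $w\ge0$.

Let $l=\lceil\epsilon^{-1/m}\rceil$ and $b_j=e^{j/l}$, and define
$$H(w,u)=\frac1l\sum_{|j|\le l^2}b_j^{\gamma_0}\,\Xi(w/b_j,u/b_j).$$
Its size is $O(l^2)=O(\epsilon^{-\eta})$. Since $\|\nabla\Xi(z)\|\le C\min\{\|z\|,\|z\|^{d-1}\}$, we have $\|\nabla H(z)\|\le C\|z\|^{\gamma_0-1}$.

The function $Q(t)=e^{(1-\gamma_0)t}\Pi(e^t)$ has integral zero. It and its first $m$ derivatives decay exponentially. Poisson summation therefore gives $l^{-1}\sum_{j\in\mathbb Z}Q(t-j/l)=O(l^{-m})$, uniformly in $t$. Moreover,
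$$\partial_uH(w,|w|)=|w|^{\gamma_0-1}\,\frac1l\sum_{|j|\le l^2}Q(\ln|w|-j/l),$$
and the omitted terms contribute at most $Ce^{-cl}(1+|w|)$. Thus
$$|\partial_uH(w,|w|)|\le C\epsilon(1+|w|).\tag{14}$$

The summands $\Theta((u-|w|)/b_j)$ alone show that
$$|\partial_uH(w,|w|+z)-\partial_uH(w,|w|)|\ge c\min\{|z|^{\gamma_0-1},|z|^{d-1}\}\qquad(|z|\ge e^{-l}).$$
Here we use the scales $b_j\in[|z|,e|z|]$ if $|z|\le1$, and $b_j\in[1,e]$ otherwise. Put $Y=y+\partial_uH(w,|w|)$. Then $U_y-|w|$ has the sign opposite to $Y$, and
$$\big|U_y-|w|\big|\le e^{-l}+C\big(|Y|^q+|Y|^{1/(d-1)}\big).$$
If $y(U_y-|w|)>0$, then $|y|\le|\partial_uH(w,|w|)|$. Together with (14), this proves part 1 and the first two estimates of part 2. The third estimate follows from the convexity bound
$$0\le H(w,|w|)+y|w|-H_y(w)\le|Y|\,\big|U_y-|w|\big|.$$

Finally, as $\epsilon\to0$, the Riemann sums $H(w,|w|)$ converge to a positive multiple of $|w|^{\gamma_0}$. Since $\mathbb E[(\tilde g^2-1)|\tilde g|^{\gamma_0}]>0$, rescaling $H$ by a factor in $[c,C]$ gives part 3. □

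*Proof of Theorem 4, part 2.* **Step 1: The function $h_0$.** Fix $\gamma\in(d,2)$, and let $\zeta>0$ be small. Below, $O(\cdot)$ and $o(\cdot)$ refer to $\zeta\to0$, uniformly in $\rho_0$ and $\mathcal G$. Set
$$\mu=\zeta^{2-d},\qquad\alpha=\zeta^{\gamma-d},\qquad\Lambda=\ln(1/\zeta).$$
Take $H$ from Lemma 5 with $\epsilon=\zeta^2$, $\eta=(\gamma-d)/4$ and $1/(\gamma-1)<q<1/(d-1)$. Its size is $o(1/\alpha)$.

Let $P$ be a positive multiple of
$$v\mapsto\int_0^\infty\big(|b+v|^d-b^d-d\,b^{d-1}v\big)\,b^{\gamma-d-1}\,db.$$
It is convex and positively homogeneous of degree $\gamma$. Hence $P'(v)=p_\pm v^{\langle\gamma-1\rangle}$ for $\pm v>0$. We have $0<p_+<p_-$, because $|b-v|^{d-2}>(b+v)^{d-2}$ for $v>0$. Put $c_*=\mathbb E[(\tilde g^2-1)|\tilde g|]=\sqrt{2/\pi}$, and scale $P$ so that $c_*p_+<1<c_*p_-$. Then
$$x^{\langle\gamma-1\rangle}+c_*P'(-x)\le-c|x|^{\gamma-1}\qquad\text{for all }x.\tag{15}$$

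For $0\le i\le I$, define $x_i$ by $a_i=\sqrt{\mu\Lambda^{-i}}\,(1+\Lambda^{i+1}x_i)$. With $z_*$ to be chosen in Step 3, set
$$h_0(w,a)=\min_{u\in\mathbb R^n}\big\{\overline{H(w,u)}+P(\bar u-z_*-x_0)\big\}+\Lambda\sum_{i=0}^I\big(|x_i|^\gamma/\gamma-x_i\big).$$
A minimizer of $h_0$ has $x_I=1$. We take $I\ge\Lambda$ so large that such a point has $F>\max\{\bar\rho,\max\mathcal G\}$.

The function $|x|^\gamma$ is a multiple of $P(x)+P(-x)$. In dimension $N$, we replace the integral defining $P$, in all its occurrences, by convergent Riemann sums with $O(\sqrt N)$ terms. Then $h_0$ has size at most $N/10$ for large $N$. The functions and their derivatives converge locally uniformly. Their arguments below are bounded independently of $N$, so this replacement only adds $o_P(1)$ terms.

**Step 2: Optimality conditions.** At a solution of (12), put $v=\bar u-z_*-x_0$, $y=P'(v)$ and $t(w)=\lambda H_y'(w)$. Then
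$$w_j+t(w_j)=fg_j,\qquad u_j=U_y(w_j),$$
$$\mu(1+\Lambda^{i+1}x_i)=\lambda\big(1-x_i^{\langle\gamma-1\rangle}+\mathbf 1_{\{i=0\}}\,y/\Lambda\big).\tag{16}$$
The function $t$ is odd and nondecreasing, so $w_j$ is an odd 1-Lipschitz function of $fg_j$. Averages can therefore be replaced by Gaussian expectations, uniformly in $\lambda$ and $y$. Writing $p_f$ for the density of $f\tilde g$, Fubini's theorem gives
$$\big(D,\ V,\ f\,\mathbb E|\tilde g|-\overline{|w|}\big)=\int_{\mathbb R}\int_0^{t(w)}(2w,\ 2\tau,\ \operatorname{sgn}w)\,p_f(w+\tau)\,d\tau\,dw.\tag{17}$$

**Step 3: The reference point.** A subscript $*$ denotes values at $\lambda=\mu$, $y=0$ and $x_i=0$ for all $i$. These values satisfy (16), and $\|a_*\|^2=(1+o(1))\mu$.

For $f=1+O(\mu)$, (17) and Lemma 5(3) give $D_*=(2+o(1))\mu$, and the derivative of $D_*$ in $f$ is $O(\mu)$. Hence the first equation in (13) has a unique root $f_*$ near one, and
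$$c\alpha\mu\le1-f_*\le C\alpha\mu.$$
The second equation defines a target $\rho_*>\rho_0$. It is continuous in $\rho_0$ and equals $\rho_0+O(\alpha\mu)$. Let $z_*$ be the limiting value of $\bar u$ at this point, so that $v=0$.

The resulting vector satisfies the optimality conditions for $F+(\alpha\mu/f_*)h_0$ with the term $P\ge0$ deleted, and that term vanishes there, all up to $o_P(1)$. By strong convexity, it is within $o_P(1)$ of the minimizer of $F+(\alpha\mu/f_*)h_0$ on $\mathcal K$. By the argument of Lemma 1, the solution of (11) at $\rho_*$ therefore has $f=f_*$.

In Steps 4–6 we consider any solution of (11) with $f\le(1+f_*)/2$.

**Step 4: Coarse bounds.** By Lemma 5(1), $yv\le y(\overline{|w|}-z_*-x_0)+C\zeta^2$. Since $y=P'(v)$, this implies
$$|v|\le C\big(\big|\overline{|w|}-z_*-x_0\big|+\zeta\big).\tag{18}$$
In particular, $|y|\le C(1+|x_0|^{\gamma-1})$. If $|x_0|\ge2$, the two sides of (16) for $i=0$ would have opposite signs. Hence $|y|\le C$, and (17) gives $D\le\min\{1,C\lambda\}$. By (13), $D\ge\|a\|^2+c\mu$, so $\lambda\ge c\mu$.

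By (16), for each $i$, either $x_i^{\langle\gamma-1\rangle}\ge1/2$ or $\mu(1+\Lambda^{i+1}x_i)\ge\lambda/3$. Therefore
$$a_i^2\ge c\min\{\Lambda^{i+2}\mu,\ \lambda^2/(\Lambda^i\mu)\}.$$
Suppose $\lambda\ge M\mu$ for a large constant $M$. Take the largest $i\le I$ with $\lambda\ge M\Lambda^i\mu$. If $i<I$, then $a_i^2\ge c\lambda\min\{\Lambda/M,M\}>D$. If $i=I$, then $a_i^2\ge c\Lambda^I\mu>1\ge D$. Both cases contradict $D\ge\|a\|^2$. Using $a_0^2\le D$ and (13), we conclude that
$$c\mu\le\lambda\le C\mu,\qquad|x_0|\le C/\Lambda,\qquad|f-1|\le C\alpha\mu.$$

**Step 5: Local expansion.** Write $x=x_0$ and $\xi=|x|+\zeta=o(1)$, and put
$$\Delta=|f-f_*|+\int|t-t_*|\,e^{-w^2/4}dw.$$
In (17), $\tau$ has the sign of $w$, and both $t$ and $t_*$ are $O^*(\mu)$. Hence
$$D-D_*=2\mathbb E[\tilde g\,(t-t_*)(\tilde g)]+O(\mu\Delta),\qquad V-V_*=O(\mu\Delta),\qquad\overline{|w|}-z_*=O(\Delta+\zeta^2).\tag{19}$$

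Let $z=|y|+\zeta^2$. Convexity and Lemma 5(2), applied to difference quotients with step $z$, give
$$H_0'(w-z)-O^*(z)\le H_y'(w)\le H_0'(w+z)+O^*(z).$$
After integration, the integral in $\Delta$ is at most $C(|\lambda-\mu|+\mu z)$.

Equation (16) gives
$$\lambda-\mu=\mu\Lambda x+\lambda x^{\langle\gamma-1\rangle}-\lambda y/\Lambda.\tag{20}$$
With $r=|\lambda/\mu-1|$, it also gives
$$|a_i^2-a_{*i}^2|\le C\mu\Lambda|x_i|\le C\mu\Lambda\min\{\Lambda^{-i-1}r,\ r^{1/(\gamma-1)}\},\qquad i\ge1.\tag{21}$$
In addition, $a_0^2-a_{*0}^2=2\mu\Lambda x+\mu\Lambda^2x^2$. By (13) and (19), $|f-f_*|\le C\alpha(|\|a\|^2-\|a_*\|^2|+\Delta)$. As $\alpha=o(1)$, these estimates yield
$$\Delta\le C\mu(\Lambda\xi^{\gamma-1}+|y|).$$

Now (18) gives $|v|\le C(\xi+\mu\Lambda\xi^{\gamma-1}+\mu|v|^{\gamma-1})$. Since $\mu\Lambda=o(\zeta^{2-\gamma})$ and $\xi\ge\zeta$, it follows that
$$|v|\le C\xi,\qquad|y|\le C\xi^{\gamma-1},\qquad\Delta=o(\xi).$$
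By Lemma 5(2), (19) and $q(\gamma-1)>1$, we get $v=-x+O(|y|^q+\zeta^2+\Delta)=-x+o(\xi)$. Thus
$$y=P'(-x)+o(\xi^{\gamma-1}).\tag{22}$$

**Step 6: Depth and width of the valley.** Gaussian integration by parts, Lemma 5 and (19) give
$$D-D_*=2(\lambda-\mu)+2c_*\lambda y+o(\mu\xi^{\gamma-1}).$$
By (20) and (21),
$$\sum_{i\ge1}|a_i^2-a_{*i}^2|\le C\mu r/\Lambda\le C\mu(|x|+\xi^{\gamma-1}/\Lambda)=o(\mu\xi^{\gamma-1}).$$
Substitute these estimates into (13), and use (20), (22) and (15). The terms $2\mu\Lambda x$ cancel, which leaves
$$\frac{\rho_0}\alpha(f^2-f_*^2)\ge-2\lambda\big[x^{\langle\gamma-1\rangle}+c_*P'(-x)\big]-o(\mu\xi^{\gamma-1})\ge c\mu|x|^{\gamma-1}-o(\mu\xi^{\gamma-1}).$$
If $|x|\ge\zeta$, then
$$f-f_*\ge c\alpha\mu\zeta^{\gamma-1}=c\,\zeta^{1+2(\gamma-d)}.\tag{23}$$

If $|x|<\zeta$, then $r\le C\zeta^{\gamma-1}$ by (20). Summing (21) and adding the term $i=0$ gives $|\|a\|^2-\|a_*\|^2|\le C\mu\Lambda^2\zeta$. The second equation in (13), together with (19), now gives
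$$|\rho-\rho_*|\le C\alpha\mu(\Lambda^2\zeta+\Delta)=o(\zeta^{3-d}).$$

**Step 7: Conclusion.** Choose $\zeta$ so that $\zeta^{3-d}=\nu/(20k+20)$. By Step 3, we can choose $\rho_0\notin\mathcal G$ such that $\rho_*$ is within $\zeta^{3-d}$ of the midpoint of $\mathcal I$. Every candidate is then farther than $\zeta^{3-d}$ from $\rho_*$.

Apply Lemma 4 to $\mathcal G\cup\{\rho_*\}$. A candidate below $\rho_0$ has $f\ge1$. A candidate above $\rho_0$ either has $f>(1+f_*)/2$ or satisfies (23). Since $1-f_*\ge c\alpha\mu$, every candidate satisfies (23). Lemma 2 therefore gives
$$\Gamma_d(\mathcal G)\ge1+c\,k^{-(1+2(\gamma-d))/(3-d)}.$$
Taking $\gamma$ close to $d$ completes the proof. □
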